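\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\bd}{b_{\mathrm{dry}}}

\begin{document}

\title{Selection and permanent arrest of prescribed morphologies by solvent control in a nonlocal ternary mixture: large periodic samples in a good solvent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the nonlocal polymer--polymer--solvent model for organic solar cells, with a radially nonincreasing kernel, on a periodic sample in dimension $d\ge2$. The only control is the distributed removal and supply of solvent. For inverse temperatures $1/2<\beta<2$ and mean compositions in the spinodal range, we prove that every measurable two-phase pattern compatible with mass conservation can be produced and then kept forever, to any given mean-square accuracy, if the sample is large enough. The initial state is arbitrary, apart from a degenerate class on which no control affects the polymer pattern. All concentrations stay nonnegative, the control obeys a bound independent of the pattern, the accuracy and the sample size, and the final film is almost dry.
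\end{abstract}

\section{Introduction}
The active layer of an organic solar cell is cast from two polymers and a solvent. The polymers separate while the solvent evaporates, and the resulting pattern, the morphology, determines how charges travel through the cell. Kundu and Muntean \cite{KM} proposed to use the solvent as a control in order to select morphologies and to arrest their evolution. They obtained minimizers and optimality conditions for a cost that measures the distribution of the \emph{solvent}. This leaves open which \emph{polymer} patterns a solvent control can produce, and whether it can keep them from coarsening. Simulations of the effect of evaporation on morphologies can be found in \cite{LCM,CJMM}.

There are two difficulties. (i) The control neither creates polymer nor exerts an external force on it. It only changes one coefficient of the polymer equation, within bounds imposed by the positivity of the concentrations. (ii) A general pattern is not an equilibrium, and over infinite times the free energy supplied by the control could accumulate in unwanted microstructure.

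We show that, for immiscible polymers in a good solvent and mean compositions in the spinodal range, mass conservation is the only restriction on the shape of the pattern. In a large enough sample, every measurable pattern with the correct volume fraction can be approximated in mean square for all large times, starting from any nondegenerate state (Theorem \ref{thm:main}). The control acts in the whole sample and may add solvent as well as remove it. The key step is a stability result for a weak, time-independent feedback, whose basin of attraction does not shrink as the sample grows (Theorem \ref{thm:arrest}).

The closest control results that we know concern the local Cahn--Hilliard equation with a control acting as a source term. They include global approximate controllability \cite{HMT}, a one-dimensional version with a multiplicative source \cite{MM}, and feedback stabilization \cite{BCGM,EFKR}. The idea of stopping coarsening by a spatial modulation, and of dragging a pattern by moving the modulation, comes from the physics literature on periodic forcing \cite{KK,WKZ}. Our proofs use the sliding of compactly supported subsolutions \cite{AW,BN}, a blow-up argument based on the $H^1$ bound for the chemical potential, in the spirit of \cite{Chen}, and a Pohozaev-type identity (see \cite{RS} for nonlocal versions). Travelling along a path of stabilized states is the quasi-static strategy of \cite{CT}.

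\subsection{Model equations}
Let $\Omega=(\R/L\mathbb{Z})^d$, where $L>2$ is measured in units of the interaction range. The state equations of \cite{KM} are
\begin{align}
\partial_t m&=\nabla\cdot[\nabla m-2\beta(\phi-m^2)(\nabla J*m)],\label{eq:m}\\
\partial_t\phi&=\nabla\cdot[\nabla\phi-2\beta m(1-\phi)(\nabla J*m)]+\alpha(1-\phi)+\theta,\label{eq:phi}
\end{align}
with initial data $(m_0,\phi_0)$. We call this system $(\mathcal P)$. The polymer concentrations are $(\phi\pm m)/2$, the solvent concentration is $1-\phi$, and $\theta$ is the control. Without source terms, $(\mathcal P)$ was derived in \cite{Marra}. For $\phi\equiv1$, equation \eqref{eq:m} is the model of \cite{GL}.

The mean $\bar m$ of $m$ is conserved. For $\beta>1/2$ the two phases of the dry film are $\pm m_\beta$, where $m_\beta=\tanh(2\beta m_\beta)>0$. To a measurable subset $E$ of $\T=(\R/\mathbb Z)^d$ we associate the morphology
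\[
m_E=m_\beta\ \text{ in }E,\qquad m_E=-m_\beta\ \text{ in }\T\setminus E .
\]
It has the correct mass if and only if
\begin{equation}\label{eq:lever}
|E|=\tfrac12\,(1+\bar m/m_\beta).
\end{equation}
Our aim is to keep $m(t,x)$ close to $m_E(x/L)$ for all large $t$.

\subsection{Organization of this work}
Section 2 reduces $(\mathcal P)$ to a scalar feedback problem and identifies two obstructions to control. Section 3 proves the arrest theorem, and Section 4 the selection theorem. Section 5 lists what remains open.

\section{Preliminaries}
\subsection{Notations}
We put $\e=1/L$. In the \emph{rescaled variables} $(\e^2t,\e x)$, equation \eqref{eq:m} is posed on $\T$, with $J$ replaced by $J_\e=\e^{-d}J(\cdot/\e)$. We write $\|\cdot\|$ for the norm of $L^2(\T)$, that is, the root mean square over the sample. The control $\theta$ is always measured in the original variables. Further, $B_R\subset\R^d$ is the ball of radius $R$ about the origin, and
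\[
\hat J(k)=\int_{\R^d} J(z)\cos(k\cdot z)\,dz,\qquad \bd(u)=2\beta(1-u^2).
\]

\subsection{Working assumptions}
The following hold throughout.
\begin{itemize}
\item[(A1)] $d\ge2$, $\alpha\ge0$ and $\beta>1/2$.
\item[(A2)] $J\in C^2(\R^d)$ is nonnegative, radial, radially nonincreasing and supported in $\overline{B_1}$, with $\int J=1$.
\item[(A3)] $|m_0|\le\phi_0\le1$ a.e., and $|\bar m|<1$.
\end{itemize}
The selection theorem needs three more conditions.
\begin{itemize}
\item[(A4)] $\beta<2$.
\item[(A5)] $2\beta(1-\bar m^2)>1$.
\item[(A6)] $\nabla J*m_0\not\equiv0$.
\end{itemize}
Condition (A4) says that the solvent is good. Indeed, if only one polymer is present, the coefficient in \eqref{eq:m} is $2\beta|m|(1-|m|)\le\beta/2<1$, so it does not separate from the solvent. Condition (A5) defines the spinodal range. Theorem \ref{thm:obs} shows that neither (A5) nor (A6) can be dropped.

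\subsection{Concept of solution and basic properties}
\begin{definition}
An \emph{admissible trajectory} is a triple $(m,\phi,\theta)$ such that $\theta$ is bounded, $m,\phi\in L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$ for every $T$, the system $(\mathcal P)$ holds weakly, and $|m|\le\phi\le1$ a.e.
\end{definition}
By the usual $L^2$ estimate for differences, an admissible trajectory is determined by $m_0$, $\phi_0$ and $\theta$. The coefficient $b=2\beta(\phi-m^2)$ satisfies
\begin{equation}\label{eq:range}
2\beta|m|(1-|m|)\le b\le\bd(m),
\end{equation}
and testing \eqref{eq:m} with $m-\bar m$ gives
\begin{equation}\label{eq:decay}
\frac12\frac{d}{dt}\int_\Omega(m-\bar m)^2\le-(1-\sup b)\int_\Omega|\nabla m|^2 .
\end{equation}

\begin{theorem}\label{thm:obs}
Assume (A1)--(A3).
\begin{enumerate}
\item[(i)] If (A6) fails, then $m(t)=e^{t\Delta}m_0$ along every admissible trajectory. If (A6) holds, then $\nabla J*m(t)\not\equiv0$ for all $t$.
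\item[(ii)] If $2\beta(1-\bar m^2)<1$ and $\|m_0-\bar m\|_\infty$ is small enough (depending on $\beta,J,\bar m,L$), then $m(t)\to\bar m$ in $L^2$ along every admissible trajectory.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $y$ be the projection of $m$ onto the Fourier modes with $k\ne0$ and $\hat J(k)\ne0$. Then $\nabla J*m=\nabla J*y$, so $\partial_ty=\Delta y+F$ with $\|F\|_{H^{-1}}\le C\|y\|_{L^2}$. If $y(0)=0$, Gr\"onwall's inequality gives $y\equiv0$. Otherwise we argue as in \cite{BT}. As long as $y\ne0$, the quotient $\Lambda=\|y\|_{L^2}^2/\|y\|_{H^{-1}}^2$ satisfies
\[
\Lambda'\le \|F\|_{H^{-1}}^2/\|y\|_{H^{-1}}^2\le C\Lambda,\qquad
\frac{d}{dt}\log\|y\|_{H^{-1}}\ge-\Lambda-C\sqrt\Lambda .
\]
Hence $y$ cannot vanish in finite time.

(ii) Since $\|\nabla J*m\|_\infty\le C\|m-\bar m\|_{L^2}$, Duhamel's formula gives
\[
\|m(t)-\bar m\|_\infty\le\|m_0-\bar m\|_\infty+C_L\sup_{s\le t}\|m(s)-\bar m\|_{L^2}.
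\]
While the $L^2$ norm is at most twice its initial value, $m$ is therefore uniformly close to $\bar m$, and $\sup b$ stays below a constant less than $1$. By \eqref{eq:decay}, this norm decays exponentially for all times.
\end{proof}

We shall prescribe the solvent concentration as a function of $m$ and read off the control from \eqref{eq:phi}.

\begin{definition}
A \emph{law} is a smooth function $r(t,x,u)$, $u\in[-1,1]$, with
\begin{equation}\label{eq:law}
\frac{|u|}{1+|u|}\le r\le1 .
\end{equation}
Its \emph{coefficient} is $b=\bd\, r$, and its \emph{closed-loop system} is
\begin{equation}\label{eq:loop}
\partial_tm=\nabla\cdot[\nabla m-b(t,x,m)\nabla J*m],\qquad 1-\phi=(1-m^2)\big(1-r(t,x,m)\big).
\end{equation}
\end{definition}
Condition \eqref{eq:law} is \eqref{eq:range} written in terms of $r$. It guarantees $|m|\le\phi\le1$.

\begin{lemma}\label{lem:law}
Let $r$ be a law, $|m(t_0)|\le1$ and $|\bar m|<1$. Then \eqref{eq:loop} has a unique global solution with $|m|\le1$. For $t>t_0$ it is smooth, satisfies $|m|<1$, and solves $(\mathcal P)$ for a suitable $\theta$. For $t\ge t_0+\frac12$,
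\[
\|\theta(t)\|_\infty\le C\,\|1-r\|_{C^2([t-\frac12,t]\times\Omega\times[-1,1])},
\]
where $C$ depends only on $d,\alpha,\beta,J$ and a bound for $\|r\|_{C^1}$.
\end{lemma}
\begin{proof}
Extend $b$ by zero for $|u|>1$. Duhamel's formula and the contraction principle in $L^\infty$ give a unique local solution. Testing with $(\pm m-1)_+$ gives $|m|\le1$, so the solution is global. Parabolic regularity gives smoothness, and the strong maximum principle applied to $1\pm m$ gives $|m|<1$.

The first two derivatives of $V=J*m$ are bounded in terms of $J$ alone. Hence $|(\partial_t-\Delta)m|\le C(1+|\nabla m|)$. The bound $\|\nabla e^{t\Delta}\|_{L^\infty\to L^\infty}\le Ct^{-1/2}$ and the singular Gr\"onwall inequality then give $|\nabla m|\le C$ for $t\ge t_0+\frac12$, uniformly in $L$. With $s=1-\phi$, equation \eqref{eq:phi} holds for
\begin{equation}\label{eq:theta}
\theta=-(\partial_t-\Delta)s+2\beta\nabla\cdot(ms\nabla V)-\alpha s .
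\end{equation}
By the chain rule, derivatives of $m$ enter here only through $\nabla m$ and $(\partial_t-\Delta)m$. Both are bounded, which proves the estimate.
\end{proof}

The next lemma connects arbitrary initial data to the law $r\equiv1$.

\begin{lemma}\label{lem:dry}
There is an admissible trajectory on $[0,1]$ with $|\theta|\le C(d,\alpha,\beta,J)$, such that $\phi\equiv1$ and $\theta\equiv0$ on $[\frac12,1]$.
\end{lemma}
\begin{proof}
Let $\xi(t)$ be smooth and nonincreasing, with $\xi(0)=1$ and $\xi=0$ on $[\frac12,1]$. Put $\phi=1-\xi\tilde s$ and solve \eqref{eq:m} together with
\[
\partial_t\tilde s=\Delta\tilde s+2\beta\nabla\cdot(m\tilde s\,\nabla J*m),\qquad\tilde s(0)=1-\phi_0,
\]
locally in time, by contraction in $L^\infty$. Then $\tilde s\ge0$. The functions $w_\pm=\phi\pm m$ satisfy
\[
\partial_tw_\pm=\Delta w_\pm\mp2\beta\nabla\cdot\big(w_\pm(1\mp m)\nabla J*m\big)-\xi'\tilde s,
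\]
so they are nonnegative too. Thus $|m|\le\phi\le1$. Duhamel's formula now bounds $\tilde s$ on $[0,1]$ uniformly in $L$, and the solution extends to that interval. Finally, \eqref{eq:theta} gives $\theta=-(\xi'+\alpha\xi)\tilde s$.
\end{proof}

To \emph{switch} from one law to another means to interpolate convexly between them, with a fixed smooth profile, during one unit of original time. The result is again a law. In rescaled variables a switch lasts $\e^2$.

\begin{lemma}\label{lem:switch}
There is $C_*=C_*(d,\beta,J)\ge1$ such that, in rescaled variables, every admissible trajectory and every $f\in L^2(\T)$ satisfy
\[
\|m(t+\e^2)-f\|\le C_*\|m(t)-f\|+o(1)\qquad(\e\to0).
\]
The error is uniform in $t$, in the trajectory and over the translates of $f$.
\end{lemma}
\begin{proof}
The kernels $\e\nabla J_\e$ have bounded $L^1$ norm, zero integral and shrinking support. Hence $\e\|\nabla J_\e*m\|\le C\|m-f\|+o(1)$. For $0\le s\le\e^2$, Duhamel's formula shows that $y(s)=\|m(t+s)-f\|$ satisfies
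\[
y(s)\le y(0)+o(1)+\frac C\e\int_0^s(s-s')^{-1/2}y(s')\,ds' .
\]
The singular Gr\"onwall inequality concludes the proof.
\end{proof}

\section{Arrest of a morphology}
This section uses rescaled variables and does not need (A4)--(A6).

\subsection{The pinning feedback}
\begin{definition}
A \emph{double well} is a function $W\in C([-1,1])\cap C^\infty((-1,1))$ such that:
\begin{itemize}
\item $W\ge0$ has exactly two zeros $m_-<m_+$, both in $(-1,1)$, and $W''>0$ on $(-1,m_-]\cup[m_+,1)$;
\item $1+W''=1/(\bd\, r_W)$, where $r_W\in C^\infty([-1,1])$ satisfies \eqref{eq:law} with strict inequalities.
\end{itemize}
A \emph{template} is a pair $(W,h)$, where $W$ is a double well, $h\in C^\infty(\T)$, $\nabla h\ne0$ on $\{h=0\}$, and $h=-1$ outside a closed coordinate cube of side $\ell<1$. Its \emph{target} is
\[
m^*=m_+\ \text{ in }\{h>0\},\qquad m^*=m_-\ \text{ in }\{h\le0\}.
\]
A family of templates is \emph{compact} if $\ell$ is fixed and $(\beta,m_\pm,r_W,h)$ ranges over a compact set, with the $C^\infty$ topology for the functions.
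\end{definition}

Fix a compact family. In this section $C$ and $c$ depend only on $d$, $J$ and the family. In particular, they do not depend on $\e$ or on the parameter $\lambda\in(0,\lambda_0]$ below. The number $\lambda_0$ will be decreased finitely many times.

Let $\zeta_0$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Put $\zeta(u)=\zeta_0\big((u-m_-)/(m_+-m_-)\big)$. The \emph{pinning law} of $(W,h)$ has the coefficient
\begin{equation}\label{eq:pin}
b(x,u)=\big(1+W''(u)-\lambda h(x)\zeta''(u)\big)^{-1}.
\end{equation}
The corresponding $r$ tends to $r_W$ in $C^2$ as $\lambda\to0$, so it is a law if $\lambda_0$ is small. We introduce the energy and its first variation,
\begin{align}
\mathcal E(m)&=\int\big[W(m)+\lambda(h_+-h\zeta(m))\big]+\frac14\iint J_\e(x-y)\big(m(x)-m(y)\big)^2,\nonumber\\
\mu&=W'(m)-\lambda h\zeta'(m)+m-J_\e*m,\label{eq:mu}
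\end{align}
where $h_+=\max(h,0)$. The closed-loop equation becomes
\[
\partial_tm=\nabla\cdot\big(b\nabla\mu+\lambda b\,\zeta'(m)\nabla h\big).
\]
Testing with $\mu$ and using Young's inequality, we obtain
\begin{equation}\label{eq:energy}
2\frac{d\mathcal E}{dt}\le-\mathcal D+\mathcal I,\qquad
\mathcal D=\int b|\nabla\mu|^2,\qquad\mathcal I=\lambda^2\int b\,\zeta'(m)^2|\nabla h|^2 .
\end{equation}
Our task is to show that the dissipation $\mathcal D$ exceeds the input $\mathcal I$ near the target.

Consider the frozen potentials
\[
P_{x,\nu}(u)=W(u)-\lambda h(x)\zeta(u)-\nu u .
\]
The map $u\mapsto P_{x,\nu}'(u)+u$ is an increasing bijection from $(-1,1)$ onto $\R$. Choose intervals $I_\pm=[m_\pm-c,m_\pm+c]$ on which $W''>0$ and $\zeta$ is constant. If $\nu_0,\lambda_0$ are small and $|\nu|\le\nu_0$, the equation $W'=\nu$ has a root $p_\pm(\nu)$ in the interior of $I_\pm$, and
\begin{equation}\label{eq:away}
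P_{x,\nu}\ge\min P_{x,\nu}+c\quad\text{outside }I_-\cup I_+ .
\end{equation}
Moreover,
\[
P_{x,\nu}(p_-)-P_{x,\nu}(p_+)=\lambda h(x)+\kappa(\nu),\qquad\kappa(0)=0,\quad\kappa'=p_+-p_->0 .
\]
Fix $\omega\in C_c^\infty((-\nu_0,\nu_0);[0,1])$ with $\omega=1$ on $[-\nu_0/2,\nu_0/2]$, and put
\[
\chi(x,\nu)=\omega(\nu)\big(\lambda h(x)+\kappa(\nu)\big).
\]
Let $p(x,\nu)$ be the largest minimizer of $P_{x,\nu}$. Where $\pm\chi>0$, the minimizer is unique and equals $p_\pm(\nu)$.

\subsection{Structure of states with bounded dissipation}
We first show that the favoured phase is isolated among entire stationary states.

\begin{lemma}\label{lem:iso}
For each $\delta>0$ there are $R,\tau>0$, depending only on $\delta$, $\lambda$, $J$ and the family, with the following property. Let $|\chi(x,\nu)|\ge\delta$, and let $u:\R^d\to(-1,1)$ solve
\begin{equation}\label{eq:entire}
P_{x,\nu}'(u)+u=J*u .
\end{equation}
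If $|J*u-p(x,\nu)|\le\tau$ on $B_R$, then $u\equiv p(x,\nu)$.
\end{lemma}
\begin{proof}
We treat $\chi>0$; the other case is symmetric. Write $P=P_{x,\nu}$ and $p=p_+(\nu)$. Taking suprema and infima in \eqref{eq:entire} gives
\[
P'(\sup u)\le0\le P'(\inf u).
\]
Since $P'>0$ on $(p,1)$, we have $u\le p$. It remains to prove that $\inf u\in I_+$, because then $\inf u\ge p$.

Choose $\gamma>0$ so small that $\tilde P=P_{x,\nu-2\gamma}$ has the unique minimizer $\tilde p=p_+(\nu-2\gamma)<p$. Minimize
\[
\int_{B_R}\big(\tilde P(w)-\tilde P(\tilde p)\big)+\frac14\iint J(z-z')\big(w(z)-w(z')\big)^2
\]
over all $w:\R^d\to[-1,1]$ equal to $-1$ outside $B_R$. A minimizer exists because $\tilde P(w)+w^2/2$ is convex and convolution is compact on $L^2(B_R)$. It satisfies $\tilde P'(w)+w=J*w$ in $B_R$. Hence its values there lie in a compact subset of $(-1,1)$, and $w\le\tilde p$ as above.

Comparison with the function equal to $\tilde p$ in $B_R$ bounds the minimum by $CR^{d-1}$. Therefore $\sup w\to\tilde p$ as $R\to\infty$. For a large $R$ we thus have
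\begin{equation}\label{eq:barrier}
P'(w)+w\le J*w-\gamma\ \text{ in }B_R,\qquad\sup w<p,\qquad\sup w\in\operatorname{int}I_+ .
\end{equation}
If $\tau$ is small, the hypothesis and \eqref{eq:entire} give $u\ge\sup w$ on $B_R$. Hence $u\ge w$ on $\R^d$.

Write $w_y=w(\cdot-y)$. Suppose that $u\ge w_y$ and $|y'-y|\le\gamma/\|\nabla J\|_{L^1}$. On $y'+B_R$ we get
\[
P'(u)+u\ge J*w_y\ge J*w_{y'}-\gamma\ge P'(w_{y'})+w_{y'},
\]
so $u\ge w_{y'}$. By iteration $u\ge w_y$ for every $y$. Thus $\inf u\ge\sup w$, as required.

Since we kept a margin $\gamma$ in \eqref{eq:barrier}, the same $w$ and $\tau$ work for all nearby $x$, $\nu$ and templates. A finite covering gives uniform $R$ and $\tau$.
\end{proof}

Now fix a template of the family. Consider $\e_n\to0$ and smooth functions $m_n:\T\to(-1,1)$ with $\mathcal D(m_n)\to D<\infty$. Let $V_n=J_{\e_n}*m_n$, let $\mu_n$ be given by \eqref{eq:mu}, and let $\nu_n$ be the truncation of $\mu_n$ at $\pm\nu_0$. Where $|\mu_n|\le\nu_0$, the function $m_n$ stays away from $\pm1$, so $b\ge c$. Hence $\|\nabla\nu_n\|^2\le C\mathcal D(m_n)$. After passing to a subsequence,
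\[
\nu_n\to\nu\ \text{ weakly in }H^1\text{ and a.e.},\qquad\|\nabla\nu\|^2\le CD .
\]
Put $\chi_n=\chi(\cdot,\nu_n)$, $\chi_\infty=\chi(\cdot,\nu)$, $p_n=p(\cdot,\nu_n)$ and $p_\infty=p(\cdot,\nu)$. We may assume that $|m_n-p_\infty|$ has a weak-$*$ limit $q$ in $L^\infty$. Define the \emph{defect set}
\[
A=\{\chi_\infty=0\}\cup\{q>0\}.
\]
On $\T\setminus A$, both $m_n$ and $p_n$ converge to $p_\infty$ in $L^2$. By continuity of translations in $L^1$,
\begin{equation}\label{eq:local}
\int_{\T\setminus A}|m_n(x+\e_nz)-p_\infty(x)|\,dx\to0\qquad\text{for every }z\in\R^d.
\end{equation}
Part (a) of the next lemma says that $A$ has no boundary where one phase is strictly favoured.

\begin{lemma}\label{lem:structure}
(a) The function $\mathbf 1_A\chi_\infty$ belongs to $H^1(\T)$.

(b) There is $\rho_0>0$, depending only on $\lambda$, $J$ and the family, such that $\|m_n-m^*\|\le\rho_0$ for all $n$ implies $|A|\le\lambda^{2d}$ and $\|\nu\|\le\lambda^2$.
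\end{lemma}
\begin{proof}
Fix $\delta>0$ and take $R,\tau$ from Lemma \ref{lem:iso}. Constants $C'$ may depend on these numbers. On $U_n=\{|\chi_n|>\delta\}$ define
\[
g_n(x)=\max_{|z|\le R}|V_n(x+\e_nz)-p_n(x)| .
\]
Then $|\nabla g_n|\le C(\e_n^{-1}+|\nabla\nu_n|)$ and
\begin{equation}\label{eq:g}
g_n(x)\le C\int_{B_{R+1}}|m_n(x+\e_nz)-p_n(x)|\,dz .
\end{equation}

\emph{Step 1.} We claim that, for each $\tau'\in(0,\tau)$,
\begin{equation}\label{eq:band}
|\{x\in U_n:\tau'\le g_n(x)\le\tau\}|=O(\e_n^2).
\end{equation}
We first show that there is an integer $j$ such that, for $n\ge j$, every point of this set satisfies
\begin{equation}\label{eq:osc}
\int_{B_j}|\nu_n(x+\e_nz)-\nu_n(x)|^2\,dz\ge1/j .
\end{equation}
Otherwise, along a subsequence, there are points $x_n$ in these sets with $(x_n,\nu_n(x_n))\to(x',\nu')$ and $\nu_n(x_n+\e_n\cdot)\to\nu'$ a.e. in $\R^d$. Here $|\chi(x',\nu')|\ge\delta$, so $|\nu'|<\nu_0$, and therefore $\mu_n(x_n+\e_n\cdot)\to\nu'$ a.e.

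The functions $V_n(x_n+\e_n\cdot)$ are uniformly Lipschitz, so we may assume that they converge locally uniformly. By \eqref{eq:mu}, the functions $m_n(x_n+\e_n\cdot)$ then converge a.e. to a solution $u$ of \eqref{eq:entire} with parameters $(x',\nu')$. This solution satisfies $\tau'\le\sup_{B_R}|J*u-p(x',\nu')|\le\tau$, which contradicts Lemma \ref{lem:iso}.

The integral over $\T$ of the left side of \eqref{eq:osc} is at most $C_j\e_n^2\|\nabla\nu_n\|^2$. This proves \eqref{eq:band}.

\emph{Step 2.} Let $Q(s)=\operatorname{sign}(s)(|s|-\delta)_+$. Let $\xi$ be a smooth cutoff equal to $1$ on $[0,\tau/2]$ and to $0$ on $[\tau,\infty)$. The Lipschitz functions $f_n=Q(\chi_n)\xi(g_n)$, extended by zero outside $U_n$, satisfy
\[
|\nabla f_n|\le|\nabla\chi_n|+C'(\e_n^{-1}+|\nabla\nu_n|)\,\mathbf 1_{U_n\cap\{\tau/2\le g_n\le\tau\}} .
\]
By \eqref{eq:band} the last term tends to zero in $L^1$. A subsequence of $f_n$ therefore converges a.e. to some $f\in H^1$, with $\|\nabla f\|\le\sup_n\|\nabla\chi_n\|$. In particular, $\xi(g_n)$ converges a.e. on $U=\{|\chi_\infty|>\delta\}$.

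On $U\setminus A$ the limit of $\xi(g_n)$ is $1$, by \eqref{eq:local} and \eqref{eq:g}. Let $U'\subset U$ be the set where this limit is positive. At a.e. point of $U'$ we eventually have $g_n\le\tau$, so \eqref{eq:band} shows that $g_n\to0$ in measure on $U'$. Thus $V_n\to p_\infty$, and by \eqref{eq:mu} also $m_n\to p_\infty$, in measure on $U'$. Hence $U'\cap A$ is null. We have shown that
\begin{equation}\label{eq:limit}
f=\mathbf 1_{\T\setminus A}\,Q(\chi_\infty),\qquad\liminf g_n\ge\tau/2\ \text{ a.e. on }U\cap A .
\end{equation}
The bound on $\|\nabla f\|$ does not depend on $\delta$. Letting $\delta\to0$ gives $\mathbf 1_{\T\setminus A}\chi_\infty\in H^1$, which proves (a).

\emph{Step 3.} From \eqref{eq:mu} and $|\nu_n|\le\nu_0$ we get $|\nu_n|\le C|m_n-m^*|+|V_n-m^*|$. Hence $\|\nu\|\le C\rho_0$. Choose $\delta$ such that $|\{\lambda|h|\le2\delta\}|\le\lambda^{2d}/2$ for the whole family, and put
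\[
G=\{\lambda|h|>2\delta,\ |\kappa(\nu)|<\delta,\ |\nu|<\nu_0/2\}\subset U .
\]
Then $|\T\setminus G|\le\lambda^{2d}/2+C'\rho_0$. On $G$ the functions $\chi_\infty$ and $h$ have the same sign, so eventually $|p_n-m^*|\le C|\nu_n|$ at a.e. point. Now \eqref{eq:g}, \eqref{eq:limit} and Fatou's lemma give $\frac\tau2|A\cap G|\le C'\rho_0$. This proves (b) for small $\rho_0$.
\end{proof}

\subsection{The dissipation estimate}
We need a positivity property of the kernel $\tilde J(z)=2dJ(z)+z\cdot\nabla J(z)$, which changes sign. Put $\tilde J_\e=\e^{-d}\tilde J(\cdot/\e)$.

\begin{lemma}\label{lem:kernel}
Every $m\in L^2(\T)$ satisfies $\iint\tilde J_\e(x-y)(m(x)-m(y))^2\ge0$.
\end{lemma}
\begin{proof}
By Parseval's identity it suffices to show that
\[
\int\tilde J(z)(1-\cos k\cdot z)\,dz=d(1-\hat J)+k\cdot\nabla\hat J\ge0 .
\]
We prove the stronger inequality $2(1-\hat J)+k\cdot\nabla\hat J\ge0$. The marginal of $J$ on a plane containing $k$ is radial and nonincreasing, so it is a mixture of uniform densities on discs. For the unit disc, $\hat J=2\mathsf J_1(t)/t$, where $t=|k|$ and $\mathsf J_0,\mathsf J_1$ are the Bessel functions. The inequality becomes
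\[
F(t):=1+\mathsf J_0(t)-4\mathsf J_1(t)/t\ge0 .
\]
This is an averaged form of Gr\"unbaum's inequality \cite{Gr}, and it can be checked directly. For $t\ge4$ it follows from the classical bounds $\mathsf J_0\ge-0.41$ and $\mathsf J_1\le0.59$. For $t\le4$ it follows from
\[
F(t)=\sum_{j\ge2}(-1)^j\frac{(j-1)(t^2/4)^j}{j!\,(j+1)!},
\]
because the ratio of consecutive terms has modulus at most $t^2/24<1$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $\lambda_0$ be small enough, and let $\rho_0$ be as in Lemma \ref{lem:structure}. For each template of the family and each $\rho>0$ there is $\gamma>0$ such that
\[
\mathcal D(m)\ge\mathcal I(m)+\gamma
\]
whenever $\e\le\gamma$, $m:\T\to(-1,1)$ is smooth, $\int m=\int m^*$ and $\rho\le\|m-m^*\|\le\rho_0$.
\end{lemma}
\begin{proof}
Otherwise there are $\e_n\to0$ and such functions $m_n$ with $\mathcal D(m_n)\le\mathcal I(m_n)+1/n$. Since $\mathcal I$ is bounded, we may use the setting of Lemma \ref{lem:structure}. Put
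\[
\bar\nu=\int\nu,\qquad M=\lambda|A|+(|A|D)^{1/2},\qquad A_0=\{|\nu|=\nu_0\}\subset A .
\]
Fix $\delta_0\in(0,1)$, uniform over the family, such that $|\nabla h|\ge\delta_0$ outside $Z=\{|h|\ge\delta_0\}$.

\emph{Step 1: the size of the defect set.} Since $|\bar\nu|\le\lambda^2$, we have $\omega(\bar\nu)=1$ and $|\kappa(\bar\nu)|\le\lambda\delta_0/2$. The definition of $\chi$ gives
\begin{equation}\label{eq:chi}
|\chi_\infty-\lambda h-\kappa(\bar\nu)|\le C|\nu-\bar\nu|,\qquad
|\nabla\chi_\infty-\lambda\nabla h|\le C(|\nabla\nu|+|\nu-\bar\nu|).
\end{equation}
Let $f=\mathbf 1_A\chi_\infty\in H^1$. Gradients of Sobolev functions agree a.e. where the functions agree, so $\nabla f=\mathbf 1_A\nabla\chi_\infty$. Hence $\int|\nabla f|\le CM$.

We use the Sobolev--Poincar\'e inequalities for $W^{1,1}\subset L^{d/(d-1)}$ and $H^1\subset L^{2d/(d-1)}$. Since $f$ vanishes outside $A$ and $|A|\le\lambda^{2d}\le\frac12$, they yield
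\[
\int|f|\le C|A|^{1/d}M\le C\lambda M,\qquad
\int_A|\nu-\bar\nu|\le C|A|^{\frac12+\frac1{2d}}D^{\frac12}\le C\lambda M .
\]
By \eqref{eq:chi} it follows that $\int_A|\lambda h+\kappa(\bar\nu)|\le C\lambda M$. Therefore
\begin{equation}\label{eq:AZ}
|A\cap Z|+|A_0|\le CM .
\end{equation}
Next, \eqref{eq:chi} and $\int\nabla f\cdot\nabla h=-\int f\Delta h$ give
\[
\lambda\delta_0^2\,|A\setminus Z|\le\lambda\int_A|\nabla h|^2\le C\lambda M+C(|A|D)^{1/2}.
\]
Altogether, $\lambda|A|\le C\lambda M+C(|A|D)^{1/2}$. For small $\lambda_0$ the term $C\lambda^2|A|$ on the right can be absorbed, and we obtain
\begin{equation}\label{eq:M}
|A|\le CD/\lambda^2,\qquad M\le CD/\lambda .
\end{equation}

\emph{Step 2: the energy carried by the defect set.} Estimate \eqref{eq:M} alone bounds the input only by $CD$. We gain a further factor $\lambda$ by showing that
\begin{equation}\label{eq:poh}
\limsup_n\int e_n\le CM,\qquad e_n:=P_{x,\nu_n}(m_n)-\min P_{x,\nu_n}\ge0 .
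\end{equation}
The function $e_n$ is Lipschitz, and differentiating the minimum gives, a.e.,
\[
\nabla e_n=\big(\mu_n-\nu_n-(m_n-V_n)\big)\nabla m_n-Y_n,
\]
where $Y_n=\lambda(\zeta(m_n)-\zeta(p_n))\nabla h+(m_n-p_n)\nabla\nu_n$.

Let $X$ be a smooth vector field on $\T$ whose Jacobian matrix is the identity near the cube outside which $h=-1$. Integration by parts and symmetrization give $-\int(m_n-V_n)X\cdot\nabla m_n=N_n$, where
\begin{align*}
N_n=\frac14\iint\big[&J_{\e_n}(x-y)\big(\nabla\cdot X(x)+\nabla\cdot X(y)\big)\\
&+\nabla J_{\e_n}(x-y)\cdot(X(x)-X(y))\big]\big(m_n(x)-m_n(y)\big)^2 .
\end{align*}
Testing the formula for $\nabla e_n$ with $X$, we obtain
\begin{equation}\label{eq:identity}
\int e_n\nabla\cdot X+N_n=\int X\cdot Y_n-\int(\mu_n-\nu_n)X\cdot\nabla m_n .
\end{equation}
We estimate the four terms in turn.

The functions $e_n$ are bounded and tend to zero in measure outside $A$, and $\nabla\cdot X=d$ outside $Z$. Hence
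\[
\int e_n\nabla\cdot X\ge d\int e_n-C|A\cap Z|-o(1).
\]
The bracket in $N_n$ is bounded by $C\e_n^{-d}\mathbf 1_{|x-y|\le\e_n}$. For $x\notin Z$ and large $n$ it equals $\tilde J_{\e_n}(x-y)$. Lemma \ref{lem:kernel} and \eqref{eq:local} therefore give
\[
N_n\ge-C\int_Z\int_{B_1}|m_n(x+\e_nz)-m_n(x)|^2\,dz\,dx\ge-C|A\cap Z|-o(1).
\]
Since $m_n-p_n\to0$ in $L^2(\T\setminus A)$, we have $\limsup\int|Y_n|\le CM$.

On $\{\mu_n>\nu_0\}$ we have $m_n\ge-1+c$. Hence $1-m_n\le Cb$ there, and also $(1-m_n)\mu_n\le C$, because $W'$ grows only logarithmically. Writing $\nabla m_n=-\nabla(1-m_n)$ and integrating by parts, we find
\[
\Big|\int(\mu_n-\nu_0)_+X\cdot\nabla m_n\Big|\le C|\{\mu_n>\nu_0\}|+C|\{\mu_n>\nu_0\}|^{1/2}\mathcal D(m_n)^{1/2}.
\]
The set $\{\mu_n<-\nu_0\}$ is treated in the same way, with $1+m_n$. Since $\nu_n\to\nu$ a.e., the last term of \eqref{eq:identity} is at most $C|A_0|+C(|A_0|D)^{1/2}+o(1)$ in modulus. Together with \eqref{eq:AZ}, these four estimates prove \eqref{eq:poh}.

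\emph{Step 3: conclusion.} By \eqref{eq:away}, $\zeta'(m_n)^2\le Ce_n$. So \eqref{eq:M} and \eqref{eq:poh} give
\[
D\le\limsup_n\mathcal I(m_n)\le C\lambda^2M\le C\lambda D .
\]
For small $\lambda_0$ this forces $D=0$. Then $|A|=0$, $\nu\equiv\bar\nu$, and $m_n\to p(\cdot,\bar\nu)$ in $L^2(\T)$. If $\bar\nu>0$, then $p(\cdot,\bar\nu)>m^*$ a.e., and the reverse inequality holds if $\bar\nu<0$. The mass constraint thus gives $\bar\nu=0$. Hence $m_n\to m^*$, which contradicts $\|m_n-m^*\|\ge\rho$.
\end{proof}

\subsection{Stability for all times}
\begin{theorem}\label{thm:arrest}
Assume (A1)--(A2), and fix a compact family of templates. There is $\lambda_0>0$ such that for each $\lambda\in(0,\lambda_0]$ there is $\rho_1>0$ with the following property. For each template of the family and each $\eta>0$ there are $\e_0,T_0>0$ such that, for $\e\le\e_0$, every solution of \eqref{eq:loop} with the pinning law \eqref{eq:pin} and with
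\[
|m(0)|\le1,\qquad\int m(0)=\int m^*,\qquad\|m(0)-m^*\|\le\rho_1
\]
satisfies $\|m(t)-m^*\|\le\eta$ for all rescaled times $t\ge T_0$.
\end{theorem}
\begin{proof}
The local part of the energy density is continuous and nonnegative. Where $h\ne0$, it vanishes only for $m=m^*$. Hence for each $\rho>0$ there is $l(\rho)>0$ such that
\[
\mathcal E(m)\le l(\rho)\quad\Longrightarrow\quad\|m-m^*\|\le\rho .
\]
Conversely, for each $l>0$ there is $\rho(l)>0$ such that $\mathcal E(m)<l$ whenever $\|m-m^*\|\le\rho(l)$ and $\e\le\rho(l)$. Both statements are uniform over the family.

Put $l_0=l(\rho_0)$, $\rho_1=\rho(l_0)$ and $l_1=\frac12\min(l_0,l(\eta))$. For small $\e$ we have $\mathcal E(m(0))<l_0$. Whenever $l_1\le\mathcal E\le l_0$, we have $\rho(l_1)\le\|m-m^*\|\le\rho_0$. At such times, Lemma \ref{lem:gap} and \eqref{eq:energy} give $d\mathcal E/dt\le-\gamma/2$. Therefore $\mathcal E\le l_1$ for all $t\ge2l_0/\gamma$.
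\end{proof}

\section{Selection of a morphology}
\subsection{Control by the solvent alone}
We can now prove the main result, which is stated in the original variables.

\begin{theorem}\label{thm:main}
Assume (A1), (A2), (A4) and (A5). There is $\Theta=\Theta(d,\alpha,\beta,J,\bar m)$ with the following property. Let $E\subset\T$ be a measurable set satisfying \eqref{eq:lever}, and let $\eta>0$. Then there is $L_0$ such that, for every $L\ge L_0$ and all initial data with mean $\bar m$ satisfying (A3) and (A6), there are an admissible trajectory with $|\theta|\le\Theta$ and a time $T$ for which
\[
\frac1{L^d}\int_\Omega|m(t,x)-m_E(x/L)|^2\,dx\le\eta^2,\qquad 0\le1-\phi(t)\le\eta,\qquad|\theta(t)|\le\eta
\]
for all $t\ge T$.
\end{theorem}

Thus the control satisfies the box constraints of \cite{KM} as soon as $\theta_{min}\le-\Theta$ and $\theta_{max}\ge\Theta$. A large sample is necessary: for fixed $L$, Duhamel's formula gives a H\"older bound on $m(t)$, $t\ge1$, that is independent of the control, whereas $m_E$ is discontinuous.

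\begin{proof}
We dissolve the initial pattern, create a faint miniature copy of $E$, and enlarge it along a path of templates. By the symmetry $m\mapsto-m$ we may assume $\bar m\le0$. Then $v:=|E|\in(0,\frac12]$.

We may also assume that $E$ is a smooth connected open set, with closure in $(-\frac12,\frac12)^d$ and with connected complement. To see this, approximate $E$ in measure by finitely many disjoint closed balls of total volume slightly larger than $v$. Join them in a chain by thin disjoint tubes, which is possible for $d\ge2$. Then smooth the result and shrink it to volume $v$.

Fix $h_E\in C^\infty(\R^d)$ which is positive in $E$, negative outside $\overline E$, has nonzero gradient on $\partial E$, and equals $-1$ outside a compact subset of $(-\frac12,\frac12)^d$.

\emph{Step 1: laws that are linear near $\bar m$.} Let $m_{\rm sp}=(1-\frac1{2\beta})^{1/2}<m_\beta$. By (A5) we can fix $\sigma\in(|\bar m|,m_{\rm sp})$, and by (A4) we can fix $b_0\in(\beta/2,1)$. The lower bound in \eqref{eq:range} is at most $\min(\beta/2,\bd/2)$. Rounding the corners of $\min(b_0,\frac34\bd)$ therefore gives a smooth even coefficient $b_*<1$, nonincreasing in $|u|$, for which \eqref{eq:law} is strict.

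Let $\xi\in C_c^\infty((-m_{\rm sp},m_{\rm sp});[0,1])$ equal $1$ on $[-\sigma,\sigma]$. For some $\delta_1>0$ and every smooth $a(t,x)$ with $|a-1|\le\delta_1$, the function
\[
b^{a}(t,x,u)=\xi(u)\,a(t,x)+(1-\xi(u))\,b_*(u)
\]
is the coefficient of a law, again with strict inequalities. As long as $|m|\le\sigma$, the closed-loop equation is linear:
\begin{equation}\label{eq:linear}
\partial_tm=\nabla\cdot(\nabla m-a\nabla J*m).
\end{equation}

\emph{Step 2: a path of templates.} Put $v_0=3^{-d}v$ and $q_0=(\sigma-|\bar m|)/3$. We use two families of double wells.

(a) Let $(m_-,m_+)$ run along the segment from
\begin{equation}\label{eq:start}
\Big(\bar m-\frac{q_0v_0}{1-v_0},\ \bar m+q_0\Big)
\end{equation}
to $(-\sigma,\sigma)$. Let $W_c$ vanish on $[-\sigma,\sigma]$ and satisfy $W_c''=1/b^{1}-1\ge0$, where $b^1$ corresponds to $a\equiv1$. For a small fixed $c>0$, the functions $W_c+c(u-m_-)^2(u-m_+)^2$ are double wells.

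(b) For $0\le s<1$, let $W_s$ be the even function with minimum zero such that
\[
1+W_s''=(1-s)/\bd+s/b_* .
\]
Then $W_s''$ is strictly increasing on $[0,1)$. Its value at $0$ is negative exactly for $s$ below some $s_c<1$. For $0<s<s_c$, the function $W_s$ is a double well. Its positive zero decreases continuously from $m_\beta$ to $0$, and equals $\sigma$ at some $s_0$. Moreover, $r_{W_s}\to1$ in $C^2$ as $s\to0$. We use $s\in[s_1,s_0]$, with $s_1>0$ chosen below.

All these functions $r_W$ are bounded in $C^2$ in terms of $d,\beta,\bar m$ only. The volume fraction $v_W=(\bar m-m_-)/(m_+-m_-)$ never exceeds $v$. In (b) this follows from $\bar m\le0$. In (a), $v_W$ is a ratio of affine functions along the segment, so it lies between $v_0$ and its value at $(-\sigma,\sigma)$. For $y\in\T$ we may therefore define
\[
h_{W,y}(x)=h_E\big((v/v_W)^{1/d}(x-y)\big),\qquad x-y\in[-\tfrac12,\tfrac12]^d .
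\]
The templates $(W,h_{W,y})$ form a compact family. Their targets have mean $\bar m$ and form a path-connected subset of $L^2(\T)$.

Call $(W_{s_1},h_{W_{s_1},0})$ the final template. Choose first $s_1$ and then $\lambda\le\lambda_0$ so small that:
\begin{itemize}
\item the final target is within $\eta/2$ of $m_E$;
\item every pinning law differs from its $r_W$ by at most $1$ in $C^2$;
\item the final pinning law is so close to $1$ in $C^2$ that \eqref{eq:loop} and Lemma \ref{lem:law} give $1-\phi\le\eta$ and $|\theta|\le\eta$.
\end{itemize}
Let $\rho_1$ be given by Theorem \ref{thm:arrest}, and put $\rho_2=\rho_1/(4C_*)$.

\emph{Step 3: erasing the initial pattern.} Apply Lemma \ref{lem:dry}, and then switch to $b^a$ with $a=a_0:=1-\delta_1/2$. By \eqref{eq:decay} and the gradient bound in the proof of Lemma \ref{lem:law}, $m\to\bar m$ uniformly. So $|m|<\sigma$ from some time $t_1$ on. If $t_1$ is large, this remains true under small perturbations of $a$.

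Call the modes with $|k|=2\pi/L$ the \emph{first shell}. We make the projection of $m$ onto the first shell nonzero. Suppose that it vanishes at $t_1$. By Theorem \ref{thm:obs}(i) there are $i$ and $x^0$ with $\partial_iJ*m(t_1,x^0)\ne0$. For $\varphi=\sin(2\pi(x_i-x^0_i)/L)$, equation \eqref{eq:linear} gives
\[
\frac d{dt}\int m\varphi=-c_L\int m\varphi+\int(a-a_0)(\nabla J*m)\cdot\nabla\varphi
\]
with a constant $c_L$. The function $\nabla J*m$ is Lipschitz in $(t,x)$, uniformly under small perturbations of $a$. Hence $(\nabla J*m)\cdot\nabla\varphi$ has a fixed sign near $(t_1,x^0)$. Taking for $a-a_0$ a small nonnegative bump supported there, after $t_1$, makes $\int m\varphi\ne0$.

When $a$ does not depend on $x$, mode $k$ of \eqref{eq:linear} has the growth rate $|k|^2(a\hat J(k)-1)$, which is bounded above. The function $\hat J$ is radial, decreases strictly near $0$, and stays away from $1$ outside any neighbourhood of $0$. For large $L$ there is thus a constant $a_1\in(1,1+\delta_1]$ for which the first shell grows and all higher modes decay.

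From now on we use rescaled variables. Fix an integer $j>d/2$. We keep $a=a_0$ until $\|m-\bar m\|_{H^j}$ is as small as we please, and then switch to $a_1$. This gives
\[
m=\bar m+\psi+e,\qquad\psi=\sum_{i=1}^dq_i\cos2\pi(x_i-y_i),\qquad\|e\|_{H^j}\le\e .
\]
Here $y$ is fixed, and the numbers $q_i\ge0$, not all zero, grow at a common exponential rate. We stop when the mean of $\psi$ over $E_0=y+\frac13E$ equals $q_0$. All the cosines are at least $\frac12$ on $E_0$, so $\sum_{i\ge1}q_i\le2q_0$. Hence $|m|<\sigma$ throughout, provided $\e$ is small.

\emph{Step 4: creating an interface.} We now almost stop diffusion across $\partial E_0$. Let $h_0=h_E(3(\cdot-y))$ and $K=c(h_0^2+\delta^2)$, with $c>0$ such that $K\le\delta_1$ for all $\delta\le1$. Let $f$ solve
\[
\partial_tf=\nabla\cdot(K\nabla f),\qquad f(0)=\psi,
\]
and put $T_1=\delta^{-1/2}$. Then $|f|\le2q_0$ and $\int_0^{T_1}\!\int K|\nabla f|^2\le C$. Since $\int K|\nabla f|^2$ is nonincreasing, $\int h_0^2|\nabla f(T_1)|^2\le C/T_1$. Moreover $\int K|\nabla\tanh(h_0/\delta)|^2\le C\delta$, so
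\[
\Big|\int(f(T_1)-\psi)\tanh(h_0/\delta)\Big|\le C(T_1\delta)^{1/2}=C\delta^{1/4}.
\]
Both $E_0$ and its complement are connected, and $\int f=0$. It follows that, as $\delta\to0$, $f(T_1)$ converges in $L^2$ on each of these two sets to the mean of $\psi$ over that set. In other words, $\bar m+f(T_1)$ tends to the target $m_0^*$ of the template with wells \eqref{eq:start} and $h=h_0$. By linearity and translation invariance the convergence is uniform in $\psi$. Fix $\delta$ with $\|\bar m+f(T_1)-m_0^*\|\le\rho_2/2$.

Restart the clock and switch to $a=1-K$. While $|m|\le\sigma$, the error $e=m-\bar m-f$ solves
\[
\partial_te=\nabla\cdot(\nabla e-a\nabla J_\e*e+F),\qquad F=(1-K)\nabla f-a\nabla J_\e*f .
\]
In the following estimates, $C$ may depend on $K$ and $T_1$, but not on $\e$ or $\psi$. During the switch, $\|F\|_{H^j}\le C$ and $\|a\nabla J_\e*e\|_{H^j}\le C\e^{-1}\|e\|_{H^j}$. Hence
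\[
\frac d{dt}\|e\|_{H^j}^2\le C\e^{-2}\|e\|_{H^j}^2+C\qquad\text{on }[0,\e^2].
\]
Afterwards $\|F\|_{H^j}\le C\e$, and the Leibniz rule gives
\[
\|a\nabla J_\e*e\|_{H^j}\le(1-\min K)\|\nabla e\|_{H^j}+C\|e\|_{H^j}.
\]
So $\frac d{dt}\|e\|_{H^j}^2\le C\|e\|_{H^j}^2+C\e^2$ on $[\e^2,T_1]$. Together these estimates give $\|e\|_{H^j}\le C\e$. For small $\e$ the bound $|m|<\sigma$ therefore persists up to $T_1$, and $\|m(T_1)-m_0^*\|\le\rho_2$.

\emph{Step 5: following the path.} Choose templates of the family, ending with the final one, whose targets $m_0^*,\dots,m_N^*$ satisfy $\|m_{i+1}^*-m_i^*\|\le\rho_2$. We first move $y$ to $0$ and then follow a fixed chain. Up to translations, only finitely many templates occur, and they do not depend on the initial data.

Suppose that $\|m-m_i^*\|\le\rho_2$. Switch to the pinning law of the next template. By Lemma \ref{lem:switch}, at the end of the switch
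\[
\|m-m_{i+1}^*\|\le2C_*\rho_2+o(1)\le\rho_1 .
\]
By Theorem \ref{thm:arrest}, after a finite time this distance is at most $\min(\rho_2,\eta/2)$, and it remains so while the law is kept. We repeat this until the final law is reached, and keep that law forever. The three asserted inequalities follow from the choices in Step 2.

We have imposed finitely many smallness conditions on $\e$, none of which depends on the initial data. They determine $L_0$. In the original variables, all laws used are bounded in $C^2$ in terms of $d,\beta,\bar m$: the bump in Step 3 can be taken with $C^2$ norm at most $1$, and the derivatives of $K(x/L)$ are at most $1$ for large $L$. Lemmas \ref{lem:law} and \ref{lem:dry} now give the bound $\Theta$.
\end{proof}

\subsection{Lower temperatures}
The use of $\beta$ as a control is also suggested in \cite{KM}. If it is available, a spatially uniform cooling schedule replaces (A4).

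\begin{corollary}
Assume (A1)--(A2), $\beta\ge2$ and $\bar m^2<3/4$. Suppose that the inverse temperature in $(\mathcal P)$ may be chosen as a smooth function of time, with values in $(\frac12,\beta]$ and equal to $\beta$ for $t\ge T$. Then the conclusion of Theorem \ref{thm:main} holds.
\end{corollary}
\begin{proof}
Choose $\beta_1<2$ with $2\beta_1(1-\bar m^2)>1$. Carry out Steps 1, 2(a), 3 and 4 at inverse temperature $\beta_1$, with $v$ still given by \eqref{eq:lever} for $\beta$.

Replace family (b) by the even double wells with constant $r_W=1-s_1$, where $s_1>0$ is small, at inverse temperatures $\beta'\in[\beta_2,\beta]$. Their zeros are $\pm m_{(1-s_1)\beta'}$. We choose $\beta_2$ so that the first pair of zeros is $\pm\sigma$. Then again $v_W\le v$, and we obtain a compact family with path-connected targets.

During each switch we interpolate the inverse temperature along with $r$. Neither \eqref{eq:law} nor the formula for $1-\phi$ in \eqref{eq:loop} contains $\beta$, so Lemmas \ref{lem:law} and \ref{lem:switch} remain valid. Step 5 is unchanged.
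\end{proof}

\section{Outlook on possible extensions}
Our control adds solvent as well as removing it, as in solvent vapour annealing, and it acts in the whole sample. It remains open which morphologies can be reached by evaporation alone, that is, with $\alpha(1-\phi)+\theta\ge0$, or by the boundary control envisaged in \cite{KM}. We also do not know whether Theorem \ref{thm:main} holds at a fixed $\beta\ge2$. The arrest theorem covers that range, but our path of templates does not.

The approximation is in mean square, so it does not prescribe the topology of thin pathways. Since Lemma \ref{lem:gap} is proved by compactness, it gives no explicit value of $L_0$. A quantitative version would indicate the finest pattern that can be held in a film of given size.

\end{document}
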